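# Nearest Neighbors from Few Sorted Random Projections Lose Exactly One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murua and Wicker (2020) approximate the k-nearest-neighbor graph by sorting the data along $m$ independent random lines and comparing each point with the $w$ points on either side of it. We find the limit law of the returned distances for $n$ independent points with a continuous positive density on a $C^2$ manifold of dimension $d\ge2$, when $k$ is fixed, $mw\to\infty$ and $mw=o(n^{1-1/d})$. The distances behave like exact nearest-neighbor distances in dimension $d-1$. For even $k$, the median of the local dimension estimates therefore converges to $d-1$. In the quasi-linear range, well-separated and randomly rotated systems of directions lose the same dimension. In contrast, for fixed $w$, a random fan of $m\to\infty$, $m=o(n)$, directions at consecutive angles $1/n$ gives $d$.

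For independent directions with $m\to\infty$, the density enters the limit law through an explicit nonlinear transform. On bounded open subsets of $\mathbf R^d$ we prove that this transform is injective and determine the closure of its range. For some concave densities on the ball, it reverses the ordering of the points by density.

*Keywords:* dimension estimation, k-nearest-neighbors, mean width, Poisson limit, Radon transform, random projections.

## 1. Introduction

Let $\mathcal D=\{X_1,\dots,X_n\}\subset\mathbf R^p$, and let $r_\ell(X_i)$ be the distance from $X_i$ to its $\ell$-th nearest neighbor. Murua and Wicker (2020, Section 2.3) estimate all these distances at once by sorting the data along directions $a_1,\dots,a_m$. We ask what their procedure estimates when it is run with few projections, as it must be to take quasi-linear time.

**Definition 1.1.** *Returned radii. Sort $\mathcal D$ by the values $a_j\cdot X_i$. The $j$-th window of $x\in\mathcal D$ consists of the $w$ points before $x$ and the $w$ points after it, or as many as exist. The candidates of $x$ are the points in the union of its $m$ windows. The returned radius $\hat r_\ell(x)$ is the distance from $x$ to its $\ell$-th closest candidate, and is infinite if there are fewer than $\ell$ candidates.*

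Murua and Wicker take $w=k$ and independent Gaussian directions. We write $N=mw$, so that at most $2N$ distances are computed per point. Their main application is intrinsic dimension estimation. They observe a downward bias, which they tentatively attribute to errors accumulating over successive neighbors. They also suggest that low-discrepancy directions may improve the method.

Searching along sorted projections goes back at least to Friedman, Baskett, and Shustek (1975). Dasgupta and Sinha (2013) bounded the expected number of points that a random projection places between a query and its nearest neighbor. Li and Malik (2016) obtained exact neighbors with query time of order $n^{1-1/d}$ in intrinsic dimension $d$. With their own parameter choices for data in a $d$-dimensional ball, the proof of Theorem 2.5 of Murua and Wicker calls for $m$ of order $(n/k)^{1-1/d}\log n$. These guarantees do not describe the output for smaller budgets.

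For exact neighbors, the dimension estimators of Levina and Bickel (2004) and of Farahmand, Szepesvári, and Audibert (2007) are well understood. Penrose and Yukich (2013) developed the Poisson limit theory on manifolds, and Benkő et al. (2022) proposed taking the median of the local estimates. We know of no corresponding limit theorem for the returned radii.

We prove one for the whole range $N\to\infty$, $N=o(n^{1-1/d})$, with $k$ fixed and a continuous positive density on a $C^2$ manifold of dimension $d\ge2$. A window turns out to be essentially a sample from a hyperplane section through $x$. That sections lose a dimension is classical (Marstrand 1954). We show that the loss persists when polynomially many windows, all taken from the same data, are superposed.

Sections 2.1 and 2.2 state and prove the limit law. Section 2.3 bounds the returned radii over all continuous positive densities on a bounded open set. Section 3 treats dimension estimation and constructs directions that remove the bias. Section 4 lists the cases left open.

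## 2. Method

Throughout, $M\subset\mathbf R^p$ is an embedded $C^2$ submanifold without boundary, of dimension $2\le d\le p$. It need not be closed, so open subsets of $\mathbf R^d$ are included. The $X_i$ are independent copies of a point $X$ whose law $\mu$ has a continuous positive density $f$ on $M$. The law $\mu$ and the integer $k$ are fixed, while $m$ and $w$ may depend on $n$. We write $\omega_q$ for the volume of the unit ball of $\mathbf R^q$.

The directions are independent of the data, and each has the uniform law $\sigma$ on the unit sphere. They may depend on one another. To measure how much they clump, let $K_n$ be the least $K\ge1$ such that

$$\sum_{j\ne l}\operatorname{Prob}\big(|a_j\cdot u|\le t,\ |a_l\cdot u|\le t\big)\le Km^2t^2\quad\text{for all }\|u\|=1,\ t>0.\tag{1}$$

Our main hypothesis is

$$N\to\infty,\qquad K_nN^{d/(d-1)}=o(n).\tag{2}$$

For independent directions $K_n=O(1)$, so the second condition reads $N=o(n^{1-1/d})$.

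Next take a deterministic system of lines with pairwise angles $\theta_{jl}$, and rotate it uniformly at random. Two central slabs of half-width $t$ at angle $\theta$ meet the unit ball in volume at most $4\omega_{p-2}t^2/\sin\theta$. Hence

$$K_n\le 1+C_p\,m^{-2}\sum_{j\ne l}1/\sin\theta_{jl}.\tag{3}$$

In the quasi-linear range $N\to\infty$, $N=n^{o(1)}$, condition (2) therefore holds for every system whose angles are at least $m^{-O(1)}$.

We call the directions *equidistributed* if $m^{-1}\sum_j\psi(a_j)\to\int\psi\,d\sigma$ in probability for every continuous even $\psi$. Independent directions are equidistributed when $m\to\infty$.

### 2.1. Preliminary results

Let $P_x$ be the orthogonal projection onto the tangent space at $x$. By Fubini's theorem, for almost every $a$ we have $P_ya\neq0$ for $\mu$-almost every $y$. For such $a$, the distribution function $F_a$ of $a\cdot X$ is absolutely continuous. Thus $h(x,a)=F_a'(a\cdot x)$ exists and is finite for $\mu\otimes\sigma$-almost every $(x,a)$. Define

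$$\tau(x,a)=\frac{f(x)}{\|P_xa\|\,h(x,a)},\qquad \Lambda_n(x)=\frac1m\sum_{j=1}^m\tau(x,a_j),\qquad Tf(x)=\int\tau(x,a)\,\sigma(da).$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, independent of $X$.

**Theorem 2.1.** *Assume (2), and put*

$$Y_\ell(x)=2\omega_{d-1}N\,\Lambda_n(x)\,\hat r_\ell(x)^{d-1}.$$

*The empirical distribution of $(X_i,Y_1(X_i),\dots,Y_k(X_i))$, $i\le n$, converges weakly in probability to the law of $(X,\Gamma_1,\dots,\Gamma_k)$. If the directions are equidistributed, $\Lambda_n$ may be replaced by $Tf$.*

For exact neighbors, the corresponding normalization is $\omega_d\,nf(x)\,r_\ell(x)^d$. So the procedure replaces $(d,n,f)$ by $(d-1,2N,Tf)$.

The range of $N$ cannot be enlarged in the version with $Tf$. Suppose that $N\ge cn^{1-1/d}$ along a subsequence. Choose a compact $F\subset M$ of positive mass on which $Tf$ is bounded below. Since $\hat r_1\ge r_1$,

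$$\operatorname{Prob}(X_1\in F,\ Y_1(X_1)\le y)\le Cn(y/N)^{d/(d-1)}\le C'y^{d/(d-1)}.$$

For small $y$ this is less than the value $\mu(F)(1-e^{-y})$ given by the limit law.

The proof of Theorem 2.1 rests on a description of sections near a point.

**Lemma 2.2.** *For each $x\in M$ there are $c,C>0$ such that the following hold for every unit vector $a$ with $\varepsilon=\|P_xa\|>0$.*

*(i) On $[-c\varepsilon^2,c\varepsilon^2]$, the law of $a\cdot(X-x)$ dominates $c\varepsilon^{d-2}$ times Lebesgue measure.*

*(ii) For $r\le c\varepsilon$, the measure $\operatorname{Prob}(a\cdot(X-x)\in dv,\ X\in B(x,r))$ has a density $g_{a,r}(v)\le Cr^{d-1}/\varepsilon$. As $r\to0$ and $v/r\to0$, uniformly for $\varepsilon$ bounded below,*
$$g_{a,r}(v)=(1+o(1))\,\omega_{d-1}r^{d-1}f(x)/\varepsilon .$$

*(iii) For every $r>0$, almost surely, $\operatorname{Prob}(X\in B(x,r)\mid a\cdot X)\le C(r/\varepsilon)^{d-1}$.*

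*Proof.* Near $x$, the manifold is a graph $\phi(z)=x+z+\psi(z)$ over its tangent space, with $\psi(z)$ normal, $\psi(0)=0$ and $\|D\psi(z)\|\le\beta\|z\|$. In the coordinate $z$, the law $\mu$ has a continuous positive density $f_0$ with $f_0(0)=f(x)$. Write $z=(z_1,z')$ with $z_1$ along $P_xa$, so that

$$u(z):=a\cdot(\phi(z)-x)=\varepsilon z_1+a\cdot\psi(z).$$

Fix a small $\kappa\le1/(8\beta)$, depending only on $x$, and let $Q=\{|z_1|\le\kappa\varepsilon,\ \|z'\|\le\kappa\varepsilon\}$. On $Q$ we have $\|\nabla(a\cdot\psi)\|\le\varepsilon/4$ and $|a\cdot\psi|\le\kappa\varepsilon^2/4$. For each $z'$, the map $z_1\mapsto u(z)$ therefore has slope in $[3\varepsilon/4,5\varepsilon/4]$, and its range contains $I=[-3\kappa\varepsilon^2/4,3\kappa\varepsilon^2/4]$.

For $E\subset Q$, the restriction of $\mu$ to $\phi(E)$ projects to the density

$$v\mapsto\int \frac{\mathbf 1_Ef_0}{\partial_1u}\big(z_1(v,z'),z'\big)\,dz',\qquad\text{where } u(z_1(v,z'),z')=v.$$

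Taking $E=Q$ bounds this below by $c\varepsilon^{d-2}$ on $I$, which proves (i).

For $r\le\kappa\varepsilon/2$ take $E=\phi^{-1}(B(x,r))\subset\{\|z\|\le r\}$. This gives the upper bound in (ii). If $v=o(r)$ and $\|z'\|\le r$, then $z_1=o(r)$, $\partial_1u=\varepsilon+O(r)$ and $\|\phi(z)-x\|=\|z'\|+o(r)$. This gives the asymptotic formula.

Finally, $g_{a,r}$ is supported in $\{|v|\le5\varepsilon r/4\}\subset I$. Dividing its upper bound by the lower bound on $I$ proves (iii) for $r\le\kappa\varepsilon/2$. For larger $r$, (iii) is trivial. □

By (i), $0<\tau(x,a)\le C\|P_xa\|^{1-d}$. This bound is $\sigma$-integrable because $P_x$ has rank $d$. Hence $0<Tf(x)<\infty$ for almost every $x$.

### 2.2. The Poisson limit for the candidates

*Proof of Theorem 2.1.* Put $\rho=N^{-1/(d-1)}$ and $\delta=w/n$. By (2),

$$\rho\to0,\qquad n\rho^d\to\infty,\qquad \rho/\delta\to\infty.$$

By exchangeability and Chebyshev's inequality, it suffices to prove a statement about two points. For almost every $(x,\tilde x)$, conditionally on $X_1=x$ and $X_2=\tilde x$, we show that $(Y_\ell(x))_{\ell\le k}$ and $(Y_\ell(\tilde x))_{\ell\le k}$ converge to independent copies of $(\Gamma_\ell)_{\ell\le k}$. Fix such a pair. Passing to subsequences, assume that $w$ is constant or tends to infinity.

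Fix $R>0$, and let $B=B(x,R\rho)$ and $\tilde B=B(\tilde x,R\rho)$. Call $X_i$, $i\ge3$, *inner* if it lies in $B\cup\tilde B$, and *outer* otherwise. We will show that the windows are essentially determined by the outer points, and then condition on those points.

By Egorov's theorem there are sets $G$ of directions, with $\sigma(G)$ arbitrarily close to one, on which:

- the quantities $\|P_xa\|$, $\|P_{\tilde x}a\|$, $|a\cdot(x-\tilde x)|$, $h(x,a)$ and $h(\tilde x,a)$ are bounded away from zero and infinity;
- the difference quotients defining $h(x,a)$ and $h(\tilde x,a)$ converge uniformly.

Fix $G$ and call $j$ *good* if $a_j\in G$. Write $h_j=h(x,a_j)$, $\tau_j=\tau(x,a_j)$ and $\Lambda_n^G=m^{-1}\sum_{j\text{ good}}\tau_j$. Steps 1–4 are written for $x$ and apply equally to $\tilde x$. In Steps 2–4, estimates are uniform over good $j$, with constants depending on $x,\tilde x,R,G$.

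*Step 1: directions outside $G$.* The $j$-th window has at most $2w$ points and is determined by the projections on $a_j$. Condition on these projections and apply Lemma 2.2(iii). The expected number of candidates in $B$ supplied by directions outside $G$ is at most

$$2CR^{d-1}\int_{G^c}\|P_xa\|^{1-d}\,\sigma(da).\tag{4}$$

For fixed $R$, this tends to zero as $\sigma(G)\to1$.

*Step 2: the widths of the windows.* For good $j$, let $\bar q_j^\pm(v)$ be the mass of the slab $\{y:0<\pm a_j\cdot(y-x)\le v\}$. Let $q_j^\pm(v)$ be its mass after removing $B\cup\tilde B$. For $v\le R\rho$ and large $n$, the slab misses $\tilde B$. It meets $B$ in mass $O(\rho^{d-1}v)$, by Lemma 2.2(ii). Therefore

$$q_j^\pm(v)=(1+o(1))h_jv,\qquad \bar q_j^\pm(v)=(1+o(1))h_jv,\qquad 0<v\le R\rho.\tag{5}$$

Let $L_j^\pm$ be the distance from $a_j\cdot x$ to the $w$-th projected outer point on the side $\pm$, truncated at $R\rho$. Put $\xi_j^\pm=h_jL_j^\pm/\delta$.

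Let $Z$ be the $w$-th smallest of $n-2$ independent uniform variables on $[0,1]$. Given the directions, $\operatorname{Prob}(L_j^\pm>v)=\operatorname{Prob}(Z>q_j^\pm(v))$ for $v<R\rho$. So $\xi_j^\pm$ is distributed as $(1+o(1))\min(Z/\delta,\,h_jR\rho/\delta)$. The moments of the beta law give, conditionally on the directions,

$$\mathbb E\xi_j^\pm=1+o(1),\qquad \mathbb E(\xi_j^\pm-1)^2\le1/w+o(1),\qquad \mathbb E(\xi_j^\pm)^4=O(1).\tag{6}$$

We claim that

$$\frac1m\sum_{j\text{ good}}\tau_j(\xi_j^++\xi_j^-)=2\Lambda_n^G+o_P(1).\tag{7}$$

If $w\to\infty$, this follows from (6). Suppose that $w$ is constant, so that $m\to\infty$. Draw a pair $j\ne l$ uniformly at random. For fixed $A$, let $I_j=\{y:|a_j\cdot(y-x)|\le A/n\}$.

If $j$ is good and $r$ is small, Lemma 2.2(ii) gives $n\mu(I_j\cap B(x,r))\le CAr^{d-1}$. By (1) and (2), for fixed $r$,

$$\mathbb E\,n\mu\big((I_j\cap I_l)\setminus B(x,r)\big)\le 2K_nA^2/(nr^2)\to0.$$

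Letting $r\to0$ shows that $n\mu(I_j\cap I_l)\mathbf 1\{j,l\text{ good}\}\to0$ in mean.

For good $j,l$, the set $I_j\cup I_l$ has mass $O(1/n)$. Given the directions, the points $X_3,\dots,X_n$ in it are within $O(1/n)$ of a Poisson process in total variation. The samples in $I_j$ and in $I_l$ are thus within $O(1/n+n\mu(I_j\cap I_l))$ of being independent. The sample in $I_j$ determines $\min(\xi_j^\pm,h_jA/w)$.

Let $A\to\infty$ and use the fourth moments in (6). On good pairs, the conditional covariances between $\xi_j^\pm$ and $\xi_l^\pm$ tend to zero in mean. The diagonal terms contribute $O(1/m)$ to the conditional variance of the left side of (7). That variance therefore tends to zero in mean, which proves (7).

*Step 3: the mass of the union.* Let $S_j=\{y:-L_j^-<a_j\cdot(y-x)<L_j^+\}$ and $U=\bigcup_{j\text{ good}}S_j$. We claim that

$$\sup_{0\le s\le R}\big|\,n\mu(U\cap B(x,s\rho))-2\omega_{d-1}\Lambda_n^Gs^{d-1}\big|=o_P(1).\tag{8}$$

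By monotonicity and the boundedness of $\Lambda_n^G$, it suffices to treat a fixed $s>0$. When $L_j^\pm\le\sqrt{\delta\rho}$, Lemma 2.2(ii) gives

$$n\mu(S_j\cap B(x,s\rho))=(1+o(1))\,\omega_{d-1}s^{d-1}\tau_j(\xi_j^++\xi_j^-)/m.$$

In all cases the left side is at most $Cs^{d-1}(\xi_j^++\xi_j^-)/m$. Since $\sqrt{\delta\rho}/\delta\to\infty$, (6) shows that the remaining indices contribute $o(1)$ in mean. By (7), the sum of the masses has the value claimed in (8).

It remains to bound the overlaps. For large $A$, remove from $S_j\cap B$ the points with $|a_j\cdot(y-x)|>A\delta$ or $\|y-x\|<\rho/A$. By Lemma 2.2(ii) and (6), the total removed mass, multiplied by $n$, has mean at most $C/A$.

Among the remaining sets, a point $y$ is overcounted at most $J(y)(J(y)-1)$ times, where $J(y)=\#\{j:|a_j\cdot(y-x)|\le A\delta\}$. By (1),

$$n\,\mathbb E\int_{B\setminus B(x,\rho/A)}J(J-1)\,d\mu\le Cn\rho^dK_nm^2\Big(\frac{A^2\delta}{\rho}\Big)^2=CA^4\frac{K_nN^{d/(d-1)}}{n}\to0.$$

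Letting $A\to\infty$ proves (8).

*Step 4: slabs and windows agree.* Let $j$ be good, and let $X_i\in B$ be an inner point. Almost surely, $X_i\in S_j$ exactly when fewer than $w$ outer points project between $x$ and $X_i$. It lies in the $j$-th window exactly when fewer than $w$ data points of any kind do so. For large $n$, the point $\tilde x$ does not project there.

Given the directions, the expected number of discrepancies is therefore

$$(n-2)\sum_\pm\int_0^{R\rho}g_{a_j,R\rho}(\pm v)\big[\pi(q_j^\pm(v))-\pi(\bar q_j^\pm(v))\big]\,dv,$$

where $\pi(q)=\operatorname{Prob}(\mathrm{Bin}(n-3,q)<w)$. The bracket is nonnegative. By (5) and the calculation of the mean in (6), each of its two terms integrates to $(1+o(1))\delta/h_j$. Since $g_{a_j,R\rho}=O(\rho^{d-1})$, the expression is $o(n\delta\rho^{d-1})=o(1/m)$. With probability tending to one, no good direction has a discrepancy.

*Step 5: the limit.* Each $a_j$ has law $\sigma$, and $\tau>0$. If $\sigma\{a:\tau(x,a)<t\}\le\eta$, Markov's inequality gives $\Lambda_n(x)\ge t/2$ with probability at least $1-2\eta$. Also $\mathbb E(\Lambda_n(x)-\Lambda_n^G)=\int_{G^c}\tau\,d\sigma$.

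Fix finitely many levels $0=y_0<y_1<\cdots$, and define $s_i$ by $2\omega_{d-1}\Lambda_n(x)s_i^{d-1}=y_i$. First choose $R$ so that all $s_i<R$ with probability close to one. Then choose $G$ so that (4) is small and $\Lambda_n^G/\Lambda_n(x)$ is close to one with probability close to one. Both choices can be made uniformly in $n$, and for $\tilde x$ at the same time.

Condition on the directions, on which points are inner, and on the outer points. This fixes $U$, the $s_i$, and their counterparts for $\tilde x$. The inner points are independent with law $\mu(\,\cdot\mid B\cup\tilde B)$. Their number is $(1+o_P(1))n\mu(B\cup\tilde B)$, which tends to infinity.

Count the inner points in the sets $U\cap\{s_{i-1}\rho<\|y-x\|\le s_i\rho\}$ and in the corresponding sets for $\tilde x$. By (8) and the Poisson approximation to the multinomial law, these counts are asymptotically independent Poisson variables. Those for $x$ have means $(y_i-y_{i-1})\Lambda_n^G/\Lambda_n(x)$, and similarly for $\tilde x$. By Steps 1 and 4, they equal the numbers of candidates in the annuli, outside an event of arbitrarily small limiting probability. This proves the first assertion.

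For the second, approximate the even function $\tau(x,\cdot)$ in $L^1(\sigma)$ by continuous even functions. Since each $a_j$ has law $\sigma$, equidistribution gives $\Lambda_n(x)\to Tf(x)$ in probability. □

### 2.3. A bound for the returned radii

For equidistributed directions satisfying (2), the returned radii near $x$ have scale $(N\,Tf(x))^{-1/(d-1)}$. We now ask how small a favorable density can make them.

In this subsection $p=d$ and $M=\Omega$ is a bounded open set. Let $\mathcal P$ be the set of continuous positive probability densities on $\Omega$. Give the hyperplanes $H=\{y:a\cdot y=t\}$ that meet $\Omega$ the measure $\lambda(dH)=\sigma(da)\,dt$. For Borel $A\subset\Omega$, put

$$W(A)=\lambda\{H:\ H\cap A\text{ has positive }(d-1)\text{-volume}\}.$$

For an open convex set, $W$ is the mean width. For a ball of radius $r$ it equals $2r$.

**Theorem 2.3.** *The map $T:\mathcal P\to L^1(\Omega)$ is injective. The closure of its range is*

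$$\mathcal K=\Big\{g\ge0:\ \int_\Omega g=W(\Omega),\ \ \int_Ag\le W(A)\text{ for all Borel }A\subset\Omega\Big\}.$$

*In particular, for every $f\in\mathcal P$ and every $A\subset\Omega$ of positive volume $|A|$,*

$$\frac1{|A|}\int_A(Tf)^{-1/(d-1)}\ge\Big(\frac{|A|}{W(A)}\Big)^{1/(d-1)}.\tag{9}$$

Thus, on a ball of radius $r$, the average scale of the returned radii is at least a constant times $rN^{-1/(d-1)}$, however much of the mass the ball carries.

The formula for $T$ is one step of the EM iteration of emission tomography (Shepp and Vardi 1982), applied to constant data. The description of the range is a continuous analogue of the feasibility conditions for matrix scaling. Our proof adapts the convex optimization approach to that problem (Rothblum and Schneider 1989).

*Proof.* Write $\mathbb E_f[\varphi\mid H]=\int_{H\cap\Omega}\varphi f\big/\int_{H\cap\Omega}f$. For bounded Borel $\varphi$, Fubini's theorem gives

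$$\int_\Omega\varphi\,Tf=\int\mathbb E_f[\varphi\mid H]\,\lambda(dH).\tag{10}$$

The map $T$ is unchanged by rescaling $f$, and (10) also applies to $f=e^u$ with $u$ bounded and Borel. Taking $\varphi=\mathbf 1_A$ shows that $Tf\in\mathcal K$. Jensen's inequality then gives (9).

*Injectivity.* Suppose $Tf_1=Tf_2$. Put $u=f_1/f_2$, $\varphi=u/(1+u)$ and $c_H=\mathbb E_{f_2}[u\mid H]$. For almost every $H$,

$$\mathbb E_{f_1}[\varphi\mid H]-\mathbb E_{f_2}[\varphi\mid H]=\mathbb E_{f_2}\Big[\Big(\frac u{c_H}-1\Big)\Big(\frac u{1+u}-\frac{c_H}{1+c_H}\Big)\,\Big|\,H\Big]\ge0.$$

By (10), the left side integrates to zero. So the continuous function $u$ is constant on $H\cap\Omega$ for almost every $H$. Any two points of $\Omega$ lie on a hyperplane, and that hyperplane is a limit of such $H$. Hence $u$ is constant and $f_1=f_2$.

*The range.* Since $\mathcal K$ is closed, it remains to approximate its members. For bounded Borel $u$, set

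$$\Phi(u)=\int\log\mathbb E_1[e^u\mid H]\,\lambda(dH).$$

Let $\mathcal C$ be the set of $g\in L^1(\Omega)$ for which $\Phi(u)-\int gu$ is bounded below over all such $u$. This set is convex. By Jensen's inequality and (10),

$$\Phi(v)-\Phi(u)=\int\log\mathbb E_{e^u}[e^{v-u}\mid H]\,\lambda(dH)\ge\int(v-u)\,Te^u.$$

So $Te^u\in\mathcal C$ for every bounded Borel $u$.

We use the following form of the principle of Ekeland (1974): a continuous, Gâteaux differentiable function on a Banach space that is bounded below has derivatives of arbitrarily small norm. For $g\in\mathcal C$, apply it to $\Phi(u)-\int gu$ on the bounded continuous functions on $\Omega$. The derivative is $\varphi\mapsto\int\varphi\,(Te^u-g)$, whose norm is $\|Te^u-g\|_1$. Hence $\mathcal C\subset\overline{T\mathcal P}$.

Now let $g\in\mathcal K$ and let $\varphi\ge0$ be bounded and Borel. Then

$$\int\varphi g\le\int_0^\infty W(\{\varphi>s\})\,ds=\int\operatorname*{ess\,sup}_{H\cap\Omega}\varphi\ \lambda(dH)=\lim_{t\to\infty}\int\varphi\,Te^{t\varphi}.$$

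The last equality follows from (10) and bounded convergence. Adding a constant $c$ to $\varphi$ adds $cW(\Omega)$ to both ends, so the inequality between them holds for every $\varphi\in L^\infty$. No continuous linear functional strictly separates $g$ from $\overline{\mathcal C}$. By the Hahn–Banach theorem, $g\in\overline{\mathcal C}\subset\overline{T\mathcal P}$. □

**Corollary 2.4.** *Let $\Omega$ be the unit ball, and let $f_\alpha\propto(1-\|x\|^2)^\alpha$.*

*(i) Every $f\in\mathcal P$ satisfies $\operatorname{ess\,inf}Tf\le2/\omega_d$. Equality holds exactly for $f=f_{1/2}$, which also attains (9) with $A=\Omega$.*

*(ii) For $0<\alpha<1/2$, the concave density $f_\alpha$ is strictly decreasing in $\|x\|$, while $Tf_\alpha$ is strictly increasing in $\|x\|$.*

*Proof.* The Appendix shows that

$$Tf_\alpha(x)\propto\int\big(1-\|x\|^2+(a\cdot x)^2\big)^{\alpha-1/2}\sigma(da).\tag{11}$$

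This gives (ii), and shows that $Tf_{1/2}$ is constant. Every $Tf$ has average $W(\Omega)/|\Omega|=2/\omega_d$, so (i) follows from injectivity. □

In case (ii), the limit law of the exact radii is stochastically smallest at the mode, while that of the returned radii is largest there. An outlier score based on $\hat r_k$ therefore tends to be highest where the data are densest.

## 3. Application to dimension estimation

Let $k$ be even. Murua and Wicker use the local estimate of Farahmand et al. (2007),

$$\hat d(x)=\frac{\log2}{\log\big(\hat r_k(x)/\hat r_{k/2}(x)\big)}.$$

We give it an arbitrary value when it is undefined. Put $\zeta_k=\log2/\log(\Gamma_k/\Gamma_{k/2})$. The ratio $\Gamma_{k/2}/\Gamma_k$ has a symmetric beta law, so $\zeta_k$ has the unique median $1$, as observed by Benkő et al. (2022). With exact neighbors, the local estimates have limit law $d\,\zeta_k$.

**Corollary 3.1.** *Under (2), the empirical distribution of $\hat d(X_1),\dots,\hat d(X_n)$ converges weakly in probability to the law of $(d-1)\zeta_k$. In particular,*

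$$\operatorname{median}_i\,\hat d(X_i)\to d-1\quad\text{in probability}.$$

*Proof.* We have $\hat d=(d-1)\log2/\log(Y_k/Y_{k/2})$. Apply Theorem 2.1 and the continuous mapping theorem. □

The same argument applies to any continuous function of the ratios of the radii, such as the local Levina–Bickel estimate. The corollary also gives the limit of the mean capped at any fixed level. We make no claim about the uncapped mean: on general manifolds, even exact local estimates can be infinite with positive probability (Penrose and Yukich 2013, Section 2.2).

Table 1 of Murua and Wicker reports uncapped means, so a comparison is only indicative. For $d=5$ and $m=100$, their approximate estimates are 0.76 to 0.78 times the exact ones, against $(d-1)/d=0.8$. For $d\ge10$ the reported ratios fall further below $(d-1)/d$, but there $100^{-1/(d-1)}>0.59$ and the returned neighborhoods are not small. When $n$ grows from $10^5$ to $10^6$, no approximate entry moves by more than 0.2, while exact entries move by up to 4. This fits the absence of $n$ from the normalization in Theorem 2.1.

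By (3), spreading the directions evenly does not remove the bias. Placing them very close together does. Let $(e_1,e_2)$ be a uniformly random orthonormal pair, independent of the data, and put $b(\theta)=e_1\cos\theta+e_2\sin\theta$.

**Theorem 3.2.** *Let $w$ be fixed, $m\to\infty$ and $m=o(n)$. Use the fan of directions $a_j=b(j/n)$, $j=1,\dots,m$. Then the empirical distribution of the $\hat d(X_i)$ converges weakly in probability to the law of $d\,\zeta_k$, and their median converges in probability to $d$.*

The fan does not depend on $d$, and $m$ may grow arbitrarily slowly. With $m=\lceil\log n\rceil$, it gives a consistent estimator in quasi-linear time. The reason is that the windows merge into a wedge, which scales with exponent $d$.

*Proof.* As before, condition on $X_1=x$ and $X_2=\tilde x$. Use the same pair $(e_1,e_2)$ for all $n$, and condition on it too. Almost surely, $P_xe_1$ and $P_xe_2$ are linearly independent, the same holds at $\tilde x$, and $e_1\cdot(x-\tilde x)\neq0$. Put $r=m^{-1/d}$, fix $R$, and let $B=B(x,Rr)$. Constants may depend on $x,\tilde x,e_1,e_2,R$.

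Define

$$V_j=\{y:\ b(\theta)\cdot(y-x)=0\text{ for some }\theta\in[(j-1)/n,\,j/n]\},\qquad V=\bigcup_{j=1}^mV_j.$$

Complete $u_1=e_1\cdot(y-x)$ and $u_2=e_2\cdot(y-x)$ to local coordinates on $M$ centered at $x$. In these coordinates, $\mu$ has a continuous positive density, and $V$ is a double wedge of angle $m/n$ in the $(u_1,u_2)$-plane. As $t\to0$, the ball $B(x,t)$ lies between the dilates $(1\pm o(1))tE$ of a fixed ellipsoid $E$.

Wedges are invariant under dilation. Polar coordinates in $(u_1,u_2)$ therefore give, for some $\gamma>0$,

$$n\mu(V\cap B(x,sr))\to\gamma s^d,\qquad n\mu(V_j\cap B)\le C/m.\tag{12}$$

We show that, with probability tending to one, the candidates in $B$ are exactly the points $X_i$, $i\ge3$, in $V\cap B$.

*Points in the wedge are found.* Let $G_A$ be the set of $a$ such that $\mu\{y:|a\cdot(y-x)|\le v\}\le Av$ for all $v>0$. Since $h(x,a)$ is finite for almost every $a$, we have $\sigma(G_A)\to1$ as $A\to\infty$.

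If $y\in V_j\cap B$, then $|a_j\cdot(y-x)|\le Rr/n$. If also $a_j\in G_A$, then for large $n$ the probability that another data point projects between $x$ and $y$ is at most $ARr$. By (12), the expected number of missed points is at most $C(Ar+\beta_n)$, where $\beta_n$ is the proportion of $j$ with $a_j\notin G_A$.

Averaging over $(e_1,e_2)$ gives $\mathbb E\beta_n=\sigma(G_A^c)$. Let $n\to\infty$ and then $A\to\infty$. The conditional probability of a miss tends to zero in probability.

*Points outside the wedge are not found.* For $y\in B\setminus V$, the sinusoid $\theta\mapsto b(\theta)\cdot(y-x)$ has no zero on $[0,m/n]$. Its absolute value is concave there, so for every $j$,

$$|a_j\cdot(y-x)|\ge v(y):=\min\big(|b(0)\cdot(y-x)|,\ |b(m/n)\cdot(y-x)|\big).$$

For large $n$, the norms $\|P_xb(\theta)\|$ are bounded below on this interval. By Lemma 2.2(i), each of the $m$ slabs between $x$ and $y$ has mass at least $cv(y)$. Since $w$ is fixed, a data point at $y$ is a candidate with probability at most $\min(1,Cme^{-c'nv(y)})$. By Lemma 2.2(ii), the expected number of such candidates is at most

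$$Cnr^{d-1}\int_0^\infty\min(1,Cme^{-c'nv})\,dv=O\big(m^{-(d-1)/d}\log m\big)\to0.$$

The same conclusions hold at $\tilde x$, and the two balls are eventually disjoint. By (12) and Poisson approximation, $(\gamma m\,\hat r_\ell(x)^d)_{\ell\le k}$ and its counterpart at $\tilde x$ converge to independent copies of $(\Gamma_\ell)_{\ell\le k}$. The factor $\gamma$ cancels in $\hat d$. Exchangeability and Chebyshev's inequality finish the proof. □

For the fan, (3) gives $K_nN^{d/(d-1)}=O(n\,m^{d/(d-1)})$. Since $m$ may grow arbitrarily slowly, the bound $o(n)$ in (2) cannot be replaced by $o(nc_n)$ for any sequence $c_n\to\infty$.

## 4. Conclusion

Under (2), sorted projections estimate the geometry of hyperplane sections of the data. The dimension $d$ becomes $d-1$, and for equidistributed directions the density $f$ becomes $Tf$. When $d\ge2$, the median dimension estimate can be repaired by adding one to it or by using a fan. On a bounded open set, $Tf$ still determines $f$, although it can order the points in the opposite way.

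Our results keep $k$ and the distribution fixed, and take the directions independent of the data. They do not cover growing $k$, data-dependent directions, the uncapped mean, or the limit law at $N\asymp n^{1-1/d}$. A stable method for inverting $T$ also remains to be found.

## Appendix

We prove (11) for $\alpha\ge0$. The integral of $(1-\|y\|^2)^\alpha$ over the section $\{a\cdot y=t\}$ of the unit ball is proportional to $(1-t^2)^{\alpha+(d-1)/2}$. Put $z=\|x\|^2$. Under $\sigma$ we have $(a\cdot x)^2=z\eta$, where $\eta$ has the $\mathrm{Beta}(1/2,(d-1)/2)$ law.

We use two classical identities (Olver et al. 2010, 15.6.1 and 15.8.1), for $0\le z<1$ and $c>b>0$. Euler's integral says that ${}_2F_1(A,b;c;z)=\mathbb E(1-z\chi)^{-A}$ when $\chi\sim\mathrm{Beta}(b,c-b)$. Euler's transformation says that

$${}_2F_1(A,b;c;z)=(1-z)^{c-A-b}\,{}_2F_1(c-A,c-b;c;z).$$

Take $A=\alpha+(d-1)/2$, $b=1/2$ and $c=d/2$, so that $c-A-b=-\alpha$. Then

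$$Tf_\alpha(x)\propto(1-z)^\alpha\,\mathbb E(1-z\eta)^{-A}={}_2F_1\Big(\tfrac12-\alpha,\tfrac{d-1}2;\tfrac d2;z\Big)=\mathbb E\big(1-z(1-\eta)\big)^{\alpha-1/2},$$

which is (11).
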